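# A Short Convergence Proof for Autonomous Spectrum Balancing with Frequency-Selective Waterfilling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Frequency-selective waterfilling (ASB-II) lets the $N$ users of an interference channel choose their spectra without exchanging messages. A theorem of Huang, Cendrillon, Chiang and Moonen states that, with fixed rate weights and all normalized crosstalk gains below $1/(N-1)$, it converges from any starting point to a unique fixed point under sequential or parallel updates. This paper gives a simpler proof. Between two spectra of equal total power, the power gained equals the power lost, so two updates need only be compared in the direction in which their water levels are already ordered. The key estimate becomes one tone-by-tone inequality, and one recursion gives existence, uniqueness and geometric convergence for both schedules. The same proof covers the known weaker condition that the matrix of worst-tone crosstalk gains has spectral radius below one.**

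## I. Overview

Crosstalk couples the spectra of the modems in a digital subscriber line (DSL) binder. The *autonomous spectrum balancing* algorithm ASB-II of [1] (see also [2]) lets each modem waterfill against the interference it measures, with a lower water level on tones where it would harm a reference line. The main theorem of [1] says that, for fixed rate weights, these updates converge whenever every normalized crosstalk gain is below $1/(N-1)$. The obstacle in proving it is the Lagrange multiplier of the power constraint. It depends implicitly on the interference on all tones, and it moves different water levels by different amounts.

Earlier proofs deal with the multiplier in several ways. Following the two-user analysis of *iterative waterfilling* (IW) in [3], the proof in [1] tracks both the positive and the negative part of the difference between successive iterates. It uses two auxiliary functions of the multiplier, a min-max lemma and a chain of estimates, and it omits the sequential $N$-user case with a pointer to earlier techniques. Su and van der Schaar [4, Theorem 2] obtain a spectral radius condition for a class of games with tone-dependent levels, again by bounding both parts. Scutari, Palomar and Barbarossa [5], [6] view IW as a Euclidean projection, and [6] also notes that waterfilling is nonexpansive in the $\ell_1$ norm. The projection argument is short, but it relies on a common water level, and the property it uses fails for ASB-II (Section V). Most recently, in a study of continuous-time dynamics, Ghosh [7, Sec. 7] estimates the change in a budget-constrained best response in two steps, the first with the multiplier frozen. This handles tone-dependent levels, but it passes through an intermediate allocation that need not meet the budget and must then be corrected.

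The proof given here does not estimate the effect of the multiplier at all. The distance between two spectra of equal power is symmetric, yet it can be computed from the positive part of their difference alone. We may therefore name two updates so that the first has the larger multiplier. The change in water level then has the favorable sign on every tone and is dropped. A recursion for the diameters of the reachable spectra finishes the proof, with no fixed point theorem and no separate treatment of sequential updates. Table I summarizes the comparison.

The convergence conditions are not new, and the contribution is the proof. Measuring distance by positive parts and using monotonicity in the multiplier come from [1], [3]. Using a conserved total to turn a one-sided bound into an $\ell_1$ bound is the idea of the Crandall–Tartar lemma [8]. The diameter recursion is a form of the nested-box argument of Bertsekas and Tsitsiklis [9, Sec. 6.2]. No result from these works is assumed below.

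**TABLE I. Comparison of convergence arguments**

| Reference | Water levels | Main device |
|---|---|---|
| [1] | Tone-dependent | Min-max lemma and two-sided estimates |
| [4] | Tone-dependent | Two-sided estimates on successive iterates |
| [5], [6] | Common to all tones | Euclidean projection |
| [7] | Tone-dependent | Two steps, the first with a frozen multiplier |
| This paper | Tone-dependent | One one-sided inequality |

## II. System Model

There are $N\ge2$ users and $K$ tones. User $n$ has a power budget $P^n>0$ and a power spectral density (PSD) $\boldsymbol s^n=(s^n_1,\dots,s^n_K)\ge0$. A *profile* $\boldsymbol s=(\boldsymbol s^1,\dots,\boldsymbol s^N)$ lists the PSDs of all users. On tone $k$, user $n$ sees the interference plus noise

$$I_k^n(\boldsymbol s)=\sigma_k^n+\sum_{m\ne n}\alpha_k^{n,m}s_k^m, \tag{1}$$

where $\sigma_k^n>0$ is the normalized noise and $\alpha_k^{n,m}\ge0$ is the normalized crosstalk gain, with $\alpha_k^{n,n}=0$. Let $A$ be the $N\times N$ matrix of worst-tone gains

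$$a_{nm}=\max_k\alpha_k^{n,m},$$

and let $\rho(A)$ be its spectral radius. Write $\boldsymbol P=(P^1,\dots,P^N)^{\mathsf T}$ and $[z]^+=\max\{z,0\}$.

Let $\mathcal S^n$ be the set of PSDs with total power exactly $P^n$, and let $\mathcal S=\prod_n\mathcal S^n$. For $\boldsymbol x,\boldsymbol y\in\mathcal S^n$ we use the total variation distance

$$d(\boldsymbol x,\boldsymbol y)\triangleq\frac12\sum_k|x_k-y_k|=\sum_k[x_k-y_k]^+\le P^n. \tag{2}$$

The two sums agree because $|z|=2[z]^+-z$ and $\sum_k(x_k-y_k)=0$.

## III. The ASB-II Algorithm

Each user has a fixed rate weight $w^n>0$ and fixed prices $c_k^n\ge0$ for harming the reference line. In the notation of [1], $c_k^n=\bar\alpha_k^n/\tilde\sigma_k$. The update of user $n$ in response to a profile $\boldsymbol s$ is [1, eq. (11)]

$$T_k^n(\boldsymbol s)=\left[\frac{w^n}{\lambda^n(\boldsymbol s)+c_k^n}-I_k^n(\boldsymbol s)\right]^+, \tag{3}$$

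where the multiplier $\lambda^n(\boldsymbol s)>-\min_kc_k^n$ is chosen so that $\sum_kT_k^n(\boldsymbol s)=P^n$. Exactly one such multiplier exists: over this range the total power falls continuously from $+\infty$ to $0$, strictly so while it is positive.

The fraction in (3) is the *water level* on tone $k$. Setting all prices to zero gives IW. The map $T=(T^1,\dots,T^N)$ sends every profile into $\mathcal S$.

A *run* is a sequence of profiles $\boldsymbol s(0),\boldsymbol s(1),\dots$ with arbitrary $\boldsymbol s(0)\ge0$, in which every user applies (3) once per iteration. With *parallel* updates, $\boldsymbol s(t+1)=T(\boldsymbol s(t))$. With *sequential* updates, the users take turns, and each responds to the latest PSDs of the others. In both cases, $\boldsymbol s^n(t+1)$ is the response to PSDs taken from iterations $t$ and $t+1$.

## IV. Convergence Analysis

The weights are fixed throughout, as in [1]. Both theorems rest on the following estimate, which holds for arbitrary nonnegative crosstalk gains.

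*Lemma 1:* For all $\boldsymbol s,\boldsymbol r\in\mathcal S$ and every user $n$,

$$d\big(T^n(\boldsymbol s),T^n(\boldsymbol r)\big)\le\sum_m a_{nm}\,d(\boldsymbol s^m,\boldsymbol r^m). \tag{4}$$

The proof is in Appendix A.

### A. Convergence in the two-user case

*Theorem 2 (cf. [1, Theorem 3]):* Let $N=2$ and $a_{12}a_{21}<1$. Then $T$ has exactly one fixed point, and every run of ASB-II converges to it.

### B. Convergence in the N-user case

*Theorem 3 (cf. [1, Theorem 4]):* Suppose that $\max_{n,m,k}\alpha_k^{n,m}<1/(N-1)$, or more generally that $\rho(A)<1$. Then $T$ has exactly one fixed point $\boldsymbol s_*$, and every run of ASB-II, sequential or parallel, converges to it. Moreover,

$$d\big(\boldsymbol s^n(t),\boldsymbol s_*^n\big)\le\big(A^{t-1}\boldsymbol P\big)_n\qquad\text{for all } n \text{ and all } t\ge1. \tag{5}$$

Under the first hypothesis, the bound in (5) is at most $q^{t-1}\max_mP^m$, where $q=(N-1)\max_{n,m,k}\alpha_k^{n,m}<1$. Appendix B proves both theorems at once.

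Rule (3) spends the whole budget, as the convergence analysis in [1] assumes. One may instead require a nonnegative multiplier and allow power to go unused. Appendix C shows that both theorems also hold for that variant.

## V. Numerical Examples

The first example shows why the projection argument does not carry over from IW. Consider one user on two tones, with weight $180$, prices $(5,0)$ and budget $52$. Against interference plus noise $(1,1)$, the multiplier is $5$, the water levels are $(18,36)$, and the PSD is $(17,35)$. Against $(12,1)$, the multiplier is $4$, the levels are $(20,45)$, and the PSD is $(8,44)$. In the Euclidean norm the input moves by $11$ and the output by $9\sqrt2>11$. The update is therefore not nonexpansive in that norm.

The second example shows that the strict inequality in Theorem 3 is needed for parallel updates. Take two tones, zero prices, unit budgets and noise, and $\alpha_k^{n,m}=1/(N-1)$ for all $k$ and $m\ne n$. If every user transmits $(1,0)$, each sees interference plus noise $(2,1)$ and responds with $(0,1)$. By symmetry the next response is $(1,0)$, and the run cycles forever.

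## VI. Conclusions

For fixed rate weights, the convergence theorem for ASB-II follows from one tone-by-tone inequality and one recursion. The inequality uses only that the total power is fixed and that the multiplier moves all water levels in the same direction. The recursion treats sequential and parallel updates together whenever $\rho(A)<1$. Adaptation of the weights and the ASB-I algorithm of [1] are outside the scope of this paper.

## Appendix

### A. Proof of Lemma 1

Both sides of (4) are symmetric in $\boldsymbol s$ and $\boldsymbol r$, so assume $\lambda^n(\boldsymbol s)\ge\lambda^n(\boldsymbol r)$. On every tone, the water level for $\boldsymbol s$ is then at most the water level for $\boldsymbol r$. Since $[x]^+-[y]^+\le[x-y]^+$, equations (3) and (1) give

$$\big[T_k^n(\boldsymbol s)-T_k^n(\boldsymbol r)\big]^+\le\big[I_k^n(\boldsymbol r)-I_k^n(\boldsymbol s)\big]^+\le\sum_m a_{nm}\,[r_k^m-s_k^m]^+. \tag{6}$$

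Sum over $k$ and apply (2). ■

### B. Proof of Theorems 2 and 3

Each hypothesis gives $A^t\to0$. In Theorem 2, $A^2$ is $a_{12}a_{21}$ times the identity. In Theorem 3, either every row sum of $A$ is below one, or $\rho(A)<1$ is assumed.

For $t\ge1$, let $X_n(t)\subseteq\mathcal S^n$ be the set of all PSDs that user $n$ holds at iteration $t$ or later, in any run. Let $\Delta_n(t)\le P^n$ be its diameter under $d$. Every element of $X_n(t+1)$ has the form $T^n(\boldsymbol r)$ with $\boldsymbol r\in\prod_mX_m(t)$. Lemma 1 therefore gives, componentwise,

$$\boldsymbol\Delta(t+1)\le A\,\boldsymbol\Delta(t),\qquad\text{and hence}\qquad\boldsymbol\Delta(t)\le A^{t-1}\boldsymbol P\to0 .$$

Thus all runs are Cauchy and have the same limit $\boldsymbol s_*\in\mathcal S$, and (5) holds. By Lemma 1, $T$ is continuous on $\mathcal S$, so letting $t\to\infty$ in a parallel run gives $T(\boldsymbol s_*)=\boldsymbol s_*$. Any fixed point defines a constant run, and therefore equals $\boldsymbol s_*$. ■

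### C. The variant with unused power

Replace $\lambda^n(\boldsymbol s)$ in (3) by $\mu^n(\boldsymbol s)=[\lambda^n(\boldsymbol s)]^+$. The update then spends at most $P^n$, and spends exactly $P^n$ when $\mu^n(\boldsymbol s)>0$. Record the unused power on an extra tone $0$ that causes no crosstalk, and include this tone in $\mathcal S^n$ and in $d$. Every update again lies in $\mathcal S^n$.

In Appendix A, name the two profiles so that

$$\mu^n(\boldsymbol s)\ge\mu^n(\boldsymbol r)\quad\text{and}\quad T_0^n(\boldsymbol s)\le T_0^n(\boldsymbol r).$$

This is always possible. If the multipliers differ, the larger one is positive and leaves no power unused. If they agree, order the profiles by unused power.

Now (6) holds for $k\ge1$ as before, and tone $0$ contributes nothing to $\sum_k[T_k^n(\boldsymbol s)-T_k^n(\boldsymbol r)]^+$. Lemma 1 follows, and Appendix B applies unchanged. ■
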